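# Hard-Thresholded LAD Estimation in Partial Linear Models: Support Freezing and an Exact Recovery Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Feng, Li, Li and Zhao fit a partial linear model by Least Absolute Deviation (LAD) regression over sparse networks, using a stochastic subgradient method that projects onto the sparsity constraint at every step. Their statistical theory concerns global minimizers, while their convergence theory concerns critical points. We ask with what probability the algorithm, run forever, returns the estimator. We answer this for the one-layer network with $l$ binary inputs and $N$ observations, where the slope of the global minimizer is root-$N$ normal for every polynomial $l$. First, once $l\ge N^{3/2}$, every nonincreasing Robbins–Monro schedule fails: with probability tending to one, no relevant input is ever connected. Second, for steps $\alpha_k\propto k^{-a}$ with $0<a<1$, the algorithm retains all relevant inputs with probability tending to one if and only if $l=o(N^{1/a-1/2})$. It then reproduces the slope of the global minimizer. Third, the probability of ending with no relevant input is $e^{-\Lambda_N}+o(1)$, where $\Lambda_N$ is an explicit multiple of $l^{-1}\sum_k(\kappa\alpha_k-2/N)_+^{1/2}$ and $\kappa$ is a curvature constant. The formula reflects a freezing transition at step size $2/(\kappa N)$.

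## 1 Introduction

Partial Linear Models (PLMs) separate a few covariates of interest, which act linearly, from a possibly large set of controls; see Engle *et al.* (1986) [7] and Robinson (1988) [14]. The controls are fitted in order to remove confounding. A fitting procedure that misses a relevant control leaves a bias in the slope.

We consider $N$ i.i.d. observations from the PLM
$$Y=\beta_0^\top X+g_0(Z)+\varepsilon,\qquad X\in\mathbb R^d,\quad Z\in\mathbb R^l .$$
Feng *et al.* (2025) [8] estimate it by LAD regression over networks with at most $s$ nonzero weights, all in $[-1,1]$. They study the rate and limit law of the global minimizer. Separately, they show that the proximal stochastic subgradient method has only critical cluster points when its steps are square summable but not summable. They regard the version that projects exactly onto the sparsity constraint as the statistically accurate one. This suggests a question that joins the two halves of their paper: *if this algorithm is run forever, with what probability does it return the estimator?*

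We study the one-layer network $g(w;Z)=w^\top Z$ with binary inputs, a sparse truth $g_0(Z)=w_0^\top Z$, and no additional penalty. The estimator is
$$(\hat\beta_N,\hat w_N)\in\operatorname*{argmin}_{(\beta,w)\in\mathcal X}L_N(\beta,w),\qquad L_N(\beta,w)=\frac1N\sum_{i=1}^N|Y_i-\beta^\top X_i-w^\top Z_i|,\tag{1}$$
where $\mathcal X=[-C,C]^d\times\{w\in[-1,1]^l:\|w\|_0\le s\}$. The loss is convex, so any failure is caused by the sparsity constraint.

Projection onto a sparsity constraint goes back to iterative hard thresholding; see Blumensath and Davies (2009) [2] and Jain *et al.* (2014) [10]. Chen *et al.* (2026) [4] treat nonsmooth sample averages. Nguyen *et al.* (2017) [13] analyze a stochastic version, up to an error set by the size of the individual gradients. This error is reduced by variance reduction in Li *et al.* (2016) [11] and by growing batches in Zhou *et al.* (2018) [16]. Damadi and Shen (2022) [5] obtain convergence of function values for sufficiently large fixed batches. For nonsmooth losses, Davis *et al.* (2020) [6] and Metel (2022) [12] obtain stationarity guarantees.

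Two lines of work are closer to our question. In online quantile regression, Zhou and Lin (2026) [17] show that thresholding after every update can block the entry of a true coordinate, and they respond by delaying the projection. Shen *et al.* (2026) [15] instead enlarge the support using aggregated past information. In network training, the Deep Rewiring method of Bellec *et al.* (2018) [1] replaces a weight that reaches zero by a random new connection, and is analyzed through its stationary law at constant temperature. With binary inputs, the algorithm of [8] performs a similar rewiring, at a temperature that decreases with the step size.

To our knowledge, these works leave the following points open.

- Stationarity does not distinguish a support that contains the confounders from one that does not.
- The recovery guarantees use large batches, variance reduction or a modified thresholding rule, or else leave a nonvanishing error.
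- Blocked entry has been identified as an obstruction, but its probability over an infinite run on a fixed sample is unknown.

Our contributions are as follows.

- **A barrier for Robbins–Monro steps.** If $l\ge N^{3/2}$ and the steps are nonincreasing, square summable and not summable, then with probability tending to one no relevant input is ever connected (Theorem 2).
- **A sharp threshold.** For $\alpha_k=\alpha_1k^{-a}$ with $0<a<1$, the unmodified single-sample algorithm finds and keeps all relevant inputs with probability tending to one exactly when $l=o(N^{1/a-1/2})$. The budget $s$ may equal the true sparsity, and the error needs no moments (Theorem 3).
- **An exact law.** For these steps, the probability of ending with no relevant input is $e^{-\Lambda_N}+o(1)$, where
$$\Lambda_N=\frac{s\,m}{l}\sum_{k\ge1}\sqrt{\frac1\pi\Big(\kappa\alpha_k-\frac2N\Big)_+}.\tag{2}$$
Here $m$ and $\kappa$ are population constants defined in Section 3 (Theorem 3).

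The mechanism is as follows. A new input is tried only when an active weight returns to zero. An irrelevant input has a chance correlation of order $N^{-1/2}$ with the residual signs, and this holds its weight in a shallow well. Averaged over inputs, the time needed to leave the well diverges as the step size decreases to $2/(\kappa N)$. This is the mechanism of the trap model of Bouchaud (1992) [3], although we use no result on that model.

## 2 Preliminaries

**Notation:** Write $V=(X,Z)$, $\theta=(\beta,w)$, $\theta_0=(\beta_0,w_0)$ and $\eta=\sqrt{\log N/N}$. With $\operatorname{sign}(0)=1$, put
$$e_i(\theta)=\operatorname{sign}(Y_i-\theta^\top V_i),\qquad D(\theta)=\frac1N\sum_{i=1}^N e_i(\theta)V_i,$$
$$L_0(\theta)=\mathbb E\big[|Y-\theta^\top V|-|\varepsilon|\big],\qquad \bar D(\theta)=\mathbb E D(\theta)=-\nabla L_0(\theta).$$
Thus $-D(\theta)$ is a subgradient of $L_N$. A subscript $j\in[l]=\{1,\dots,l\}$ selects the coordinate of input $j$. The positive constants $c,K$ may change from line to line and do not depend on $N$, $l$ or the iteration number. We write $\mathbf P,\mathbf E$ for the randomness of the algorithm given the sample, and $\mathbf E_k$ when we also condition on the history up to $\theta_k$.

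**Definition 1 (Algorithm).** Let $I_1,I_2,\dots$ be independent and uniform on $[N]$, and let $1/2\ge\alpha_1\ge\alpha_2\ge\dots>0$. Starting from $w_1=0$ and any $\beta_1\in[-C,C]^d$, set
$$\theta_{k+1}\in\mathbf{Proj}_{\mathcal X}(\theta_k+\alpha_k\zeta_k),\qquad \zeta_k=e_{I_k}(\theta_k)V_{I_k}.$$
The projection keeps the $s$ weights of largest modulus and clips all coordinates to the box [8, Lemma 1]. Inputs in $S_k=\operatorname{supp}w_k$ are *active*. Ties are resolved in favor of active inputs, and otherwise uniformly at random.

Every inactive input is proposed with modulus exactly $\alpha_k$. By induction, for $k\ge2$ there are $s$ active inputs, each with $|w_{k,j}|\ge\alpha_k$. Also $\|\theta_{k+1}-\theta_k\|\le K\alpha_k$.

**Definition 2 (Entries and excursions).** For $j\in S_k$ let
$$\xi_{k,j}=\operatorname{sign}(w_{k,j})\zeta_{k,j}\in\{\pm1\},\qquad \mu_{k,j}=\mathbf E_k\xi_{k,j}=\operatorname{sign}(w_{k,j})D_j(\theta_k).$$
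The *proposed modulus* of $j$ is $|w_{k,j}|+\alpha_k\xi_{k,j}\ge0$. If it is less than $\alpha_k$, then $j$ *exits*, and a uniformly chosen $j'\notin S_k$ *enters* with weight $\alpha_k\zeta_{k,j'}$. An *excursion* is the stay of an input from entry to exit. The sign of the weight is constant during an excursion.

## 3 Statistical Perspective

Inputs $1,\dots,r$ are called *relevant* and the others *null*. For $A\subseteq[r]$, let $\bar\theta_A$ minimize $L_0$ subject to $\operatorname{supp}w\subseteq A$. Thus $\bar\theta_{[r]}=\theta_0$ and $\bar\theta_\emptyset=(\bar\beta,0)$, where $\bar\beta$ is the slope obtained by omitting all controls.

**Assumption 1.**

- **(A1)** The integers $d$ and $1\le r\le s$ are fixed, as are $\beta_0$ and the nonzero entries of $w_0$, and $\operatorname{supp}w_0=[r]$. The vector $V_*=(X,Z_{(1)},\dots,Z_{(r)})$ has a fixed law on $[-1,1]^d\times\{\pm1\}^r$, with $\mathbb E V_*V_*^\top$ nonsingular. The null inputs are independent uniform signs, independent of $V_*$.
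- **(A2)** The error is independent of $V$, has median zero, and has a fixed positive Lipschitz density $f_\varepsilon$ with distribution function $F_\varepsilon$.
- **(A3)** $\sqrt N\le l\le N^{O(1)}$.
- **(A4)** Every $\theta$ with $\operatorname{supp}w\subseteq[r]$ and $L_0(\theta)\le L_0(\bar\theta_\emptyset)$ lies in $(-C,C)^d\times(-1,1)^l$. For each $A$, the weights of $\bar\theta_A$ indexed by $A$ are nonzero.

The first part of (A4) holds when $\beta_0$ is interior and $\|w_0\|$ is small enough. The second part is automatic for $r=1$. In general $\bar\beta\ne\beta_0$. For example, this happens when $r=1$, the error is symmetric and $\mathbb E[XZ_{(1)}]\neq0$.

The Hessian of $L_0$ is $2\mathbb E[f_\varepsilon((\theta-\theta_0)^\top V)VV^\top]$. Its eigenvalues lie in $[c,K]$ on the convex hull of $\mathcal X$, where also $|\bar D_j|\le1-c$ for all $j$. The function $L_0$ is even and convex in each null weight, so shrinking a null weight cannot increase it. Define
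$$\kappa_A=2\mathbb E f_\varepsilon\big((\bar\theta_A-\theta_0)^\top V\big),\qquad m_{A,j}=\bar D_j(\bar\theta_A),\qquad m_A=\sum_{j\in[r]\setminus A}|m_{A,j}|.$$
The constants in (2) are $\kappa=\kappa_\emptyset$ and $m=m_\emptyset$.

For null $j$, let $\Delta$ be $(\theta-\theta_0)^\top V$ with the term $w_jZ_{(j)}$ removed. Averaging over $Z_{(j)}$ gives $\bar D_j(\theta)=-\mathbb E[F_\varepsilon(\Delta+w_j)-F_\varepsilon(\Delta-w_j)]$. Hence, on $\mathcal X$,
$$|\bar D_j(\theta)|\le K|w_j|,\qquad \bar D_j(\theta)=-w_j\big(\kappa_A+O(\|\theta-\bar\theta_A\|)\big).\tag{3}$$
In particular, $\bar D(\bar\theta_A)$ is supported on $[r]\setminus A$. Its entries there are nonzero by (A4).

**Lemma 1.** *Let Assumption 1 hold and fix $\delta\in(0,1/10]$. With probability tending to one, the following hold for all $\theta,\theta'\in\mathcal X$.*

*(a) $\|D(\theta)-\bar D(\theta)\|_\infty\le K\eta$. Also $|N^{-1}\sum_iZ_{ij}Z_{ij'}|\le K\eta$ whenever $j$ is null and $j'\ne j$.*

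*(b) $\|(D-\bar D)(\theta)-(D-\bar D)(\theta')\|_\infty\le K\eta(\|\theta-\theta'\|^{1/2}+\eta)$.*

*(c) For every $i\in[N]$ and $e\in\{\pm1\}$, at least $lN^{-\delta}$ null inputs $j\notin\operatorname{supp}w$ satisfy $eZ_{ij}D_j(\theta)\ge\sqrt\delta\,\eta$.*

*Moreover, the following limits hold in probability.*

*(d) For each $A$, the empirical law of $\sqrt N D_j(\bar\theta_A)$ over null $j$ tends to $\mathcal N(0,1)$. For $0\le t<1$, the average of $\exp(tND_j(\bar\theta_A)^2/2)$ tends to $(1-t)^{-1/2}$.*

*Proof.* Take a grid of $N^{O(1)}$ points of $\mathcal X$ such that each $\theta$ is within $K/N$ of a grid point $\theta'$. Then $e_i(\theta)\ne e_i(\theta')$ requires $|Y_i-\theta'^\top V_i|\le K/N$, which has probability $O(1/N)$. By Chernoff's bound, with probability tending to one this happens for at most $K\log N$ indices at every grid point. Passing to the grid therefore changes each coordinate of $D-\bar D$ by $O(\eta^2)$. All summands are bounded, and those of $D(\theta)-D(\theta')$ have variance at most $K\|\theta-\theta'\|$. Bernstein's inequality and a union bound give (a) and (b).

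For (c), fix a support $S$ and condition on $X$, $Y$ and the columns in $S\cup[r]$. By Sauer's lemma, the vector $(e_i(\theta))_i$ takes $N^{O(1)}$ values on this support. Fix one of them, together with $i$ and $e$. The variables $NeZ_{ij}D_j(\theta)$, $j\notin S\cup[r]$, are i.i.d. Each is a fixed sign plus a sum of $N-1$ independent uniform signs. By the Berry–Esseen theorem, each exceeds $\sqrt{\delta N\log N}$ with probability at least $N^{-\delta/2-o(1)}\ge4N^{-\delta}$. The required count thus fails with probability at most $\exp(-clN^{-\delta})$, and a union bound applies.

For (d), given the non-null data, the variables $ND_j(\bar\theta_A)$ are i.i.d. sums of $N$ uniform signs. They are sub-Gaussian, so $\mathbb E\exp(tND_j(\bar\theta_A)^2/2)\le(1-t)^{-1/2}$ for all $0\le t<1$. This gives uniform integrability. The central limit theorem and the weak law of large numbers finish the proof. ∎

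The next result is standard, and serves as the benchmark for the algorithm. A subscript $*$ selects the $d+r$ coordinates of $V_*$. Put $J=2f_\varepsilon(0)\mathbb E V_*V_*^\top$ and $\tilde\theta=\theta_{0,*}+J^{-1}D_*(\theta_0)$.

**Theorem 1.** *Under Assumption 1, with probability tending to one every minimizer $\hat\theta$ in (1) satisfies $\|\hat\theta-\theta_0\|\le K\eta$ and $\|\hat\theta_*-\tilde\theta\|\le K\eta^{3/2}$. Hence $\sqrt N(\hat\beta_N-\beta_0)\leadsto\mathcal N(0,\Sigma)$, where $\Sigma$ is the leading $d\times d$ block of $(2f_\varepsilon(0)J)^{-1}$.*

*Proof.* Integrate Lemma 1(a), with $2s$ in place of $s$, along the segment from $\theta_0$ to $\hat\theta$. This gives
$$0\ge L_N(\hat\theta)-L_N(\theta_0)\ge c\|\hat\theta-\theta_0\|^2-K\eta\|\hat\theta-\theta_0\|.$$
The first bound follows, so all relevant inputs are in the support of $\hat w_N$. The Hessian of $L_0$ at $\theta_0$ has no cross terms between $V_*$ and the null inputs. By Lemma 1(b),
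$$D_*(\theta)=J(\tilde\theta-\theta_*)+O(\eta^{3/2})\quad\text{for }\theta\in\mathcal X\text{ with }\|\theta-\theta_0\|=O(\eta).\tag{4}$$
Integrating (4) from $\tilde\theta$ to $\hat\theta_*$, with the null weights held fixed, gives the second bound in the same way. Finally, apply the central limit theorem to $D_*(\theta_0)$. ∎

## 4 Optimization Perspective

Throughout this section Assumption 1 holds, and limits of $\mathbf P$-probabilities are in probability over the sample. By the subsequence criterion, we may fix a sequence of samples satisfying the conclusions of Lemma 1. We take $N$ large.

Let $\mathcal E_A$ be the event that $S_k\cap[r]=A$ for all large $k$. Thus $\mathcal E_{[r]}$ is full recovery and $\mathcal E_\emptyset$ is complete failure. Vacancies are filled uniformly, so between any two stopping times
$$\mathbf E[\text{number of relevant entries}]\le\frac r{l-s}\,\mathbf E[\text{number of entries}].\tag{5}$$

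### 4.1 General Step Sizes

**Assumption 2.** The steps do not depend on $N$, $\sum_k\alpha_k=\infty$, and $\alpha_k\le Kk^{-a}$ for some $a>0$.

A nonincreasing square-summable sequence satisfies the last condition with $a=1/2$. Splitting the exponent in half shows that, for $0<x\le1$,
$$\sum_{k\ge k_0}e^{-x/\alpha_k}\le Kx^{-1/a}e^{-x/(2\alpha_{k_0})}.\tag{6}$$
We begin with a drift bound in the style of Hajek (1982) [9].

**Lemma 2.** *Let $\sigma$ be a stopping time, let $Q_k\in[0,B]$ be adapted, and let $\chi_k\in[-B,B]$ be known after step $k$. Suppose that*

- *$Q_{k+1}\le Q_k+\alpha_k\chi_k$ for $k_0\le k<\sigma-1$;*
- *$\mathbf E_k\chi_k\le-\omega<0$ whenever $k_0\le k<\sigma$ and $Q_k\in[q,q']$.*

*If $2B\alpha_{k_0}\le q'-q$, then $Q$ passes from below $q$ to above $q'$ during $[k_0,\sigma)$ with probability at most*
$$\sum_{k\ge k_0}\exp\{-\omega(q'-q)/(2B^2\alpha_k)\}.$$
*If the drift bound holds whenever $Q_k\ge q$, and $\omega\sum_{k_0\le k<k_1}\alpha_k\ge4B$, then*
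$$\mathbf P\big(k_1<\sigma,\ Q_k\ge q\text{ on }[k_0,k_1]\big)\le e^{-\omega/(B\alpha_{k_0})}.$$
*In this case $\limsup_k Q_k\le q$ almost surely on $\{\sigma=\infty\}$.*

*Proof.* Fix $k$ and put $\gamma=\omega/(B^2\alpha_k)$. By Hoeffding's lemma, $\exp\{\gamma\sum_t\alpha_t(\chi_t+\omega/2)\}$, started at or after time $k$, is a supermartingale while the drift bound holds. If $k$ is the last time below $q$ before a crossing, the sum started at $k+1$ reaches $(q'-q)/2$. The maximal inequality and a union bound over $k$ give the first claim. On the second event, the sum started at $k_0$ reaches $B$, which gives the second claim. For the last claim, let $k_0\to\infty$, use (6), and let $q'\downarrow q$. ∎

Fix $\delta\in(0,1/10]$. We say that the algorithm *rests at $A$* at time $k$ if $S_k\cap[r]=A$ and $\|\theta_k-\bar\theta_A\|\le2N^{-\delta}$.

**Lemma 3.** *Let $\alpha_{k_0}\le N^{-5\delta}$, and let $k_1$ be the first time with $\sum_{k_0\le k<k_1}\alpha_k\ge N^{3\delta}$. Uniformly in the state at time $k_0$, statements (i) and (ii) hold with probability $1-o(1)$.*

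*(i) The algorithm rests at $A$ at every time $k\ge k_1$ such that $S_t\cap[r]=A$ throughout $[k_0,k]$.*

*(ii) If it rests at $A$ at time $k_0$, then $\|\theta_k-\bar\theta_A\|\le3N^{-\delta}$ until a relevant weight outside $A$ first exceeds $N^{-2\delta}$ in modulus.*

*(iii) Almost surely, $\limsup_k\|\theta_k-\bar\theta_A\|\le K\eta$ on $\mathcal E_A$, and $\limsup_k\|\beta_k-\hat\beta_N\|\le K\eta^{3/2}$ on $\mathcal E_{[r]}$.*

*Proof.* Let $\theta_k^A$ be $\theta_k$ with the relevant weights outside $A$ set to zero, and put $Q_k=\|\theta_k^A-\bar\theta_A\|^2$. Clipping and null exits do not increase this distance, and entries add at most $s\alpha_k^2$. So, while the inputs of $A$ remain active, $Q_{k+1}\le Q_k+\alpha_k\chi_k$ with
$$\chi_k=2\langle\zeta_k,\theta_k^A-\bar\theta_A\rangle+K\alpha_k.$$
The vector $\bar D(\bar\theta_A)$ is orthogonal to $\theta_k^A-\bar\theta_A$. Strong convexity and Lemma 1(a) therefore give
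$$\mathbf E_k\chi_k\le-cQ_k+K\big(\eta^2+\alpha_k+\|\theta_k-\theta_k^A\|^2\big).$$
Apply Lemma 2 and (6) with $\omega=cN^{-2\delta}$. For (i), take $(q,q')=(1,4)N^{-2\delta}$. For (ii), take $(q,q')=(5,8)N^{-2\delta}$, and note that by (A4) no input of $A$ can exit while the bound holds.

For the first claim of (iii), take $q=K\eta^2$ and a union over late starting times. For the second, repeat the argument with $Q_k=\|\theta_{k,*}-\tilde\theta\|^2$. By (4) we may take $q=K\eta^3$, and Theorem 1 applies. ∎

The next lemma counts entries. Its second part is the source of freezing.

**Lemma 4.** *Let $\mathcal I$ be an interval of times and $\sigma$ a stopping time. Let $\mathcal C$ count the entries at steps $k\in\mathcal I$ with $k<\sigma$.*

*(i) Suppose that $\alpha_k\le\gamma^2\le1$ on $\mathcal I$. Suppose also that either $\gamma\ge\eta$, or else $\gamma\ge N^{-1/2}$ and $\|\theta_k-\bar\theta_A\|\le3N^{-\delta}$ at these steps. Then $\mathbf E\mathcal C\le K(\gamma^{-1}+\gamma|\mathcal I|)$.*

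*(ii) There is $c_0>0$ with the following property. Suppose that $\alpha_k\le c_0/N$ and $\|\theta_k-\theta^\circ\|=O(N^{-\delta})$ at these steps, for some $\theta^\circ\in\mathcal X$ known at the start of $\mathcal I$. Then $\mathbf E\mathcal C\le KN^{1/2+\delta}$, even if $\mathcal I$ is infinite.*

*Proof.* Suppose that each entry is marked with conditional probability at least $p$. Suppose also that, at the steps considered, marked excursions satisfy
$$\gamma(\gamma/2-\mu_{k,j})_+\,e^{-\gamma|w_{k,j}|/\alpha_k}+e^{-\gamma/\alpha_k}\le\epsilon_k\tag{7}$$
for some $\gamma\le1$ and deterministic $\epsilon_k$. We claim that
$$\mathbf E\mathcal C\le\frac K{p\gamma}\Big(1+\sum_{k\in\mathcal I}\epsilon_k\Big).\tag{8}$$
By monotone convergence we may take $\mathcal I$ finite. Give a marked excursion the value
$$\Psi_k=1-\exp\{-\gamma(|w_{k,j}|/\alpha_k-1)\}\in[0,1]$$
while it lasts, and the value $0$ afterwards. Since the steps are nonincreasing,
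$$\Psi_{k+1}\ge1-e^{\gamma}e^{-\gamma(|w_{k,j}|/\alpha_k+\xi_{k,j})}-e^\gamma e^{-\gamma/\alpha_k}.$$
The last term covers clipping, and at an exit the right side is negative. Also
$$\mathbf E_ke^{-\gamma\xi_{k,j}}=\cosh\gamma-\mu_{k,j}\sinh\gamma\le1+2\gamma(\gamma/2-\mu_{k,j})_+.$$
Hence $\mathbf E_k\Psi_{k+1}\ge\Psi_k-6\epsilon_k$. The first move after entry is outward with probability at least $c$, and then $\Psi\ge\gamma/2$. Sum over marked excursions, stopping at $\sigma$ or at the end of $\mathcal I$. At most $s$ excursions are in progress at any time, so
$$c\gamma(p\,\mathbf E\mathcal C-s)\le s+6s\sum_{k\in\mathcal I}\epsilon_k.$$
This proves (8).

For (i), mark all null entries in the first case. In the second case, mark the null entries with $|D_j(\bar\theta_A)|\le N^{-1/2}$. Lemma 1 and (3) give $p\ge1/2$ and $\mu_{k,j}\ge-K(\gamma+|w_{k,j}|)$. Since $\gamma/\alpha_k\ge1/\gamma$, condition (7) holds with $\epsilon_k=K\gamma^2$.

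For (ii), put $\gamma=\sqrt\delta\,\eta$. Mark the entry of a null $j\notin\operatorname{supp}w^\circ$ if $\zeta_{k,j}D_j(\theta^\circ)\ge\gamma$. Lemma 1(c) gives $p\ge N^{-\delta}/2$. By Lemma 1(b) and (3), marked excursions have $\mu_{k,j}\ge\gamma-o(\eta)-K|w_{k,j}|$. This is at least $\gamma/2$ when $|w_{k,j}|\le c\gamma$, so (7) holds with $\epsilon_k=Ke^{-c\gamma^2/\alpha_k}$. By (6), $\sum\epsilon_k\le KN^{1/a-c\delta/c_0}$, which is bounded if $c_0$ is small. ∎

**Theorem 2.** *Let Assumptions 1 and 2 hold, with $\sum_k\alpha_k^2<\infty$ and $l\ge N^{3/2}$. Then*
$$\mathbf P(\text{some relevant input is ever active})\to0.$$
*Consequently, with probability tending to one, every cluster point of $(\beta_k)$ is within $K\eta$ of $\bar\beta$.*

*Proof.* Take $\delta=1/10$. Let $k_0$ be the first time with $\alpha_k\le N^{-5\delta}$, and let $k_1$ be as in Lemma 3. Stop when a relevant input first becomes active, or at the first $k\ge k_1$ at which the algorithm does not rest at $\emptyset$. By Lemma 3(i), the probability of stopping without a relevant entry is $o(1)$. We bound the expected number of entries before stopping in four ranges.

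- *Steps with $\alpha_k>c_0/N$ outside $[k_0,k_1)$.* Group these by the dyadic size of $\alpha_k$. Apply Lemma 4(i) to each group, with $\gamma^2$ the larger of $1/N$ and the group's largest step. The total is at most $K\sqrt N+K\sum_{\alpha_k>c_0/N}\sqrt{\alpha_k}$.
- *Steps with $\alpha_k>c_0/N$ in $[k_0,k_1)$.* There are at most $KN^{1+3\delta}$ such steps, each with at most $s$ entries.
- *Steps with $\alpha_k\le c_0/N$ in $[k_0,k_1)$.* Split them into at most $KN^{4\delta}$ intervals, each with $\sum\alpha_k\le N^{-\delta}$. Apply Lemma 4(ii), with $\theta^\circ$ the first state of the interval. The total is at most $KN^{1/2+5\delta}$.
- *Steps with $\alpha_k\le c_0/N$ from $k_1$ on.* Lemma 4(ii) with $\theta^\circ=\bar\theta_\emptyset$ gives $KN^{1/2+\delta}$.

The expected number of entries is therefore at most
$$K\sum_{k:\,\alpha_k>c_0/N}\sqrt{\alpha_k}+KN^{13/10}.$$
The quantity $N^{-3/2}\sqrt{\alpha_k}\,\mathbf 1\{\alpha_k>c_0/N\}$ tends to zero for each $k$ and is at most $c_0^{-3/2}\alpha_k^2$. By dominated convergence, the bound is $o(N^{3/2})$. Now apply (5) and Lemma 3(iii). ∎

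**Remark 1.** Binary inputs are favorable to the algorithm, because every input is a candidate for every vacancy. Suppose instead that the inputs are exchangeable and their moduli have no ties. An entering input must then be among the $2s$ largest in modulus in one of the $N$ rows. A given input can therefore ever enter with probability at most $2sN/l$.

### 4.2 Polynomial Step Sizes

Now let $\alpha_k=\alpha_1k^{-a}$ with $0<a<1$. Define
$$T=\min\{N^{1/a},\,l^{2/(2-a)}\},\qquad n=T^a,\qquad\delta=a(1-a)/20.$$
The search takes place at times of order $T$, when the steps are of order $1/n$. By (A3), $T\ge\sqrt N$, and
$$n\le N,\qquad T/\sqrt n\le l,\qquad\min\{n,T/n\}\ge N^{10\delta}.\tag{9}$$
Passing to a subsequence, we assume that
$$n/N\to\varsigma^2,\qquad T/(l\sqrt n)\to\lambda.$$
Then $\max\{\varsigma,\lambda\}=1$. Moreover, $\varsigma=0$ exactly when $l=o(N^{1/a-1/2})$. Put
$$b(t)=\alpha_1t^{-a},\qquad b_k=n\alpha_k=b(k/T),\qquad\rho_A(t)=\sqrt{(\kappa_Ab(t)-2\varsigma^2)_+/\pi}.$$

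Short excursions behave like walks on the integers. If $j$ enters at step $k\asymp T$, let $R_t=1+\sum_{k<i\le t}\xi_{i,j}$. Summation by parts shows that, in the absence of clipping, its proposed modulus at step $t$ is
$$\alpha_tR_t+\sum_{k\le i<t}(\alpha_i-\alpha_{i+1})R_i.\tag{10}$$
So it cannot exit before $R$ hits zero. The sum in (10) is at most $\alpha_k(t-k)^2/k$. Put $n_1=\lceil\sqrt n\log N\rceil$. By (9), during its first $n_1$ steps the input exits exactly when $R$ hits zero, and its proposed modulus is then $o(1/n)$.

Suppose that the algorithm rests at $A\ne[r]$. A *capture* occurs when a relevant input outside $A$ has stayed active for $n_2=\lceil\log N\rceil$ consecutive steps. Let $\tau$ be the first time at which a capture occurs or $\|\theta_k-\bar\theta_A\|>3N^{-\delta}$. Up to time $\tau$, the relevant weights outside $A$ are $O(n_2/n)=o(N^{-2\delta})$. By Lemma 3(ii), the second alternative has probability $o(1)$.

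**Lemma 5.** *There is $u_0>0$ with the following property. Start from any state resting at $A\ne[r]$ at a time $k_*$ with $k_*/T\to u>0$. Suppose that $u\le u_0$ or $\varsigma=0$. Then, for every fixed $U>u$,*
$$\mathbf P(\tau>UT)\to\exp\Big(-\lambda(s-|A|)\,m_A\int_u^U\rho_A(t)\,dt\Big).$$

*Proof.* We prove the limit at every time in $(u,U]$, and may assume that $U\ge2u$. Let $\nu_k$ be the conditional expected number of entries at step $k\ge k_*$. Define
$$F_N(t)=\mathbf P(\tau>tT),\qquad\Xi_N(\mathcal J)=\frac{\sqrt n}T\,\mathbf E\sum_{k/T\in\mathcal J,\ k<\tau}\nu_k$$
for intervals $\mathcal J$. Lemma 4(i) with $\gamma^2=K/n$ gives $\Xi_N(\mathcal J)\le K|\mathcal J|+o(1)$. Along a subsequence, $F_N$ converges pointwise to some $F$, and $\Xi_N$ converges weakly to a measure with bounded density $\varphi$ on $[u,U]$.

By (5) and (9), the expected number of relevant entries before $\tau\wedge UT$ is $O(1)$. So relevant inputs outside $A$ are active for an expected $O(n_2)$ steps. At all other steps there are $s-|A|$ active null inputs.

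*Step 1: drift and entry law.* For an active null input put
$$x=\sqrt n\,|w_{k,j}|,\qquad y=\sqrt n\operatorname{sign}(w_{k,j})D_j(\bar\theta_A).$$
The *tilt* $y$ is constant during an excursion, and $y^2\le K(n/N)\log N$. By (3) and Lemma 1(b), for $k<\tau$,
$$\sqrt n\,\mu_{k,j}=y-\kappa_Ax+O\big(N^{-\delta/3}(1+x)\big).\tag{11}$$

Let $B_k=\{j\in S_k:|w_{k,j}|<2\alpha_k\}$. An input exits exactly when it lies in $B_k$ and moves inward. Thus $\nu_k=\sum_{j\in B_k}(1-\mu_{k,j})/2$. A given $j'\notin S_k$ enters with sign $e$ with conditional probability
$$\frac1{4(l-s)}\sum_{j\in B_k}\Big(1-\mu_{k,j}+eD_{j'}(\theta_k)-e\operatorname{sign}(w_{k,j})\frac1N\sum_iZ_{ij}Z_{ij'}\Big).$$
By Lemma 1(a), this equals
$$\frac{\nu_k}{2(l-s)}\big(1+e\,m_{A,j'}+o(1)\big)\tag{12}$$
in two cases. The first is that $j'$ is null, so that $m_{A,j'}=0$. The second is that $S_k\cap[r]=A$, so that each $j\in B_k$ is null with $\mu_{k,j}=o(1)$. By Lemma 1(d), the tilt of a null entry is therefore asymptotically $\mathcal N(0,\varsigma^2)$.

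*Step 2: the mean exit time.* We use the classical mean exit time of a one-dimensional diffusion. Set
$$h(z,b)=\frac2{b^2}\int_0^\infty e^{(2zv-\kappa_Av^2)/b}\,dv,\qquad H(x,y,b)=\int_0^xh(y-\kappa_Ax',b)\,dx'.$$
Let primes on $H$ denote derivatives in $x$. Then $H'>0$, $H''<0$ and
$$b(y-\kappa_Ax)H'+\tfrac12b^2H''=\int_0^\infty\partial_v\,e^{(2(y-\kappa_Ax)v-\kappa_Av^2)/b}\,dv=-1.\tag{13}$$
For $b$ in a compact subset of $(0,\infty)$, the moments of a truncated Gaussian give
$$h\le Ke^{z^2/(\kappa_Ab)},\qquad h\le\frac K{1+|z|}\ \ (z\le0),\qquad|\partial_zh|+|\partial_z^2h|+|\partial_bh|\le K(1+z_+)^2h.\tag{14}$$
Let $H=H(\cdot,y',b)$ with $y'\in\{y,y+1\}$. Taylor's formula and (11) yield
$$n\,\mathbf E_k\big[H(x+b_k\xi_{k,j}/\sqrt n)-H(x)\big]=b_k(y-\kappa_Ax)H'+\tfrac12b_k^2H''+o(1+H').\tag{15}$$
To check the error term, note that $y'-\kappa_Ax\le K\sqrt{\log N}$. By (14), $(1+x)H'\le K\sqrt{\log N}\,(1+H')$. Likewise, $|H'''|\le KH'(x)\log N$ within one step of $x$. The first bound is multiplied by $N^{-\delta/3}$ and the second by $n^{-1/2}$.

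*Step 3: bounded tilts.* Fix $M$. Let $\mathcal H_k$ be the sum of $nH(x,y,b_k)$ over active null inputs with $|y|\le M$. By (14), $0\le\mathcal H_k\le Kn\log N=o(T)$. The sum changes in four ways.

- The move of a weight changes its term by $-1+o(1)$ in conditional mean, by (13) and (15).
- Replacing $b_k$ by $b_{k+1}$ changes a term by $O(n\log N/T)=o(1)$.
- An entry adds $\sqrt n\,(b_kh(y,b_k)+o(1))$.
- An exit removes at most $K\sqrt n$. By (10), it removes only $o(\sqrt n)$ if the excursion began after $k_*$ and lasted at most $n_1$ steps. There are at most $KT/n_1$ other excursions. So exits remove $o(T)$ in total expectation.

Let $G_M(b)=\mathbb E[b\,h(y,b)\mathbf 1\{|y|\le M\}]$ with $y\sim\mathcal N(0,\varsigma^2)$. Summing the changes over an interval $\mathcal J$ and using Step 1, we obtain
$$\frac1T\,\mathbf E\sum_{k/T\in\mathcal J,\ k<\tau}\#\{\text{active null inputs with }|y|\le M\}\to\int_{\mathcal J}G_M(b(t))\varphi(t)\,dt.\tag{16}$$
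Hence $G_M(b(t))\varphi(t)\le(s-|A|)F(t)$ almost everywhere. As $M\to\infty$, with $b=b(t)$,
$$G_M(b)\uparrow\frac2b\int_0^\infty e^{-(\kappa_Ab-2\varsigma^2)v^2/b^2}\,dv=\frac1{\rho_A(t)}\in(0,\infty].$$
Therefore $\varphi\le(s-|A|)\rho_AF$. In particular, $\varphi$ vanishes where $\rho_A$ does.

*Step 4: large tilts.* Fix $t'\in(u,U]$, put $\underline b=b(t')$, and use $H=H(\cdot,y+1,\underline b)$. For $k\le t'T$ we have $b_k\ge\underline b$. Since $H''<0$, equation (13) bounds the right side of (15) by
$$-1-\underline bH'+o(1+H')\le-\tfrac12.$$
By optional stopping, an excursion now at $x$ has expected remaining duration at most $2nH(x)$ before $\tau\wedge t't$, where we abbreviate $t't:=t'T$.

First take $t'=2u$. By (14), $2nH\le Kn\log N\exp\{(|y|+1)^2/(\kappa_Ab(2u))\}$. The constant in the bound $y^2\le K(n/N)\log N$ does not depend on $u$. So $2nH\le KnN^\delta\log N=o(T)$ if $\varsigma=0$ or $u_0$ is small. By Markov's inequality, with probability $1-o(1)$ the null excursions present at $k_*$ have ended, or $\tau$ has occurred, by time $2uT$. They therefore occupy $o(T)$ expected steps before $\tau\wedge UT$.

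Next take any $t'$ with $\rho_A(t')>0$. A new excursion has expected duration before $\tau\wedge t'T$ at most
$$2nH(b_k/\sqrt n)\le K\sqrt n\exp\{(|y|+1)^2/(\kappa_A\underline b)\}.$$
Here $\varsigma^2/(\kappa_A\underline b)<1/2$. By (12) and Lemma 1(d), the excursions with $|y|>M$ occupy at most $(\epsilon(M)+o(1))T$ expected steps, where $\epsilon(M)\to0$ as $M\to\infty$. Now (16) gives $\int_u^{t'}\varphi/\rho_A\ge(s-|A|)\int_u^{t'}F$. Together with Step 3, this proves
$$\varphi=(s-|A|)\rho_AF\quad\text{almost everywhere}.\tag{17}$$

*Step 5: captures.* Let a relevant input $j$ enter with sign $e$ before $\tau$. During the next $n_2$ steps, its increments have conditional mean $e\,m_{A,j}+O(N^{-\delta})$. With probability $1-o(1)$, they can be coupled to i.i.d. signs of mean $e\,m_{A,j}$. By (10) and the gambler's ruin formula, the input lasts $n_2$ steps with probability
$$\frac{2(e\,m_{A,j})_+}{1+e\,m_{A,j}}+o(1).$$
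Multiply by (12) and sum over $e$ and $j$. The expected number of lasting entries at step $k$ is $\nu_k(m_A+o(1))/(l-s)$.

Relevant entries that overlap another relevant excursion outside $A$ have expected number $O(n_2/l)=o(1)$. The same holds for relevant entries within $n_2$ steps of $tT$. Apart from these, a capture by time $tT$ corresponds to exactly one lasting entry before $\tau\wedge tT$. Hence
$$1-F(t)=\lambda m_A\int_u^t\varphi.$$
With (17), this determines $F$ as claimed. The limit does not depend on the subsequence. ∎

We next show that progress is permanent. The first lemma adapts the Weak Sard argument of [6, 8] so that it holds uniformly in $N$.

**Lemma 6.** *Fix $q_1<q_2<L_0(\bar\theta_\emptyset)$ such that $[q_1,q_2]$ contains none of the values $L_0(\bar\theta_A)$. If $k_0\to\infty$ and $L_0(\theta_{k_0})\le q_1$, then with probability $1-o(1)$ we have $L_0(\theta_k)\le q_2$ for all $k\ge k_0$.*

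*Proof.* Let $\phi$ be an odd $C^2$ function with $0\le\phi'\le1$, which vanishes on $[-\epsilon,\epsilon]$ and has $\phi'=1$ outside $(-2\epsilon,2\epsilon)$. Put $Q(\theta)=L_0(\beta,\phi(w))$, applying $\phi$ to each weight. Then $|Q-L_0|\le K\epsilon$. Let $[q,q']$ be the middle third of $[q_1,q_2]$, and take $\epsilon$ small.

Once $2\alpha_k<\epsilon$, entries and exits do not affect $Q$. Clipping a null weight cannot increase $Q$. By (A4), no other coordinate is clipped while $Q\le q'$. In this range, therefore, $Q(\theta_{k+1})\le Q(\theta_k)+\alpha_k\chi_k$, where $\chi_k=\langle\nabla Q(\theta_k),\zeta_k\rangle+K_\epsilon\alpha_k$. Lemma 1(a) gives
$$\mathbf E_k\chi_k\le-\Gamma(\theta_k)^2+K\epsilon+o(1).$$
Here $\Gamma(\theta)$ is the norm of $\nabla L_0(\theta)$ restricted to $\beta$ and the weights of modulus at least $2\epsilon$.

Let $A$ index the relevant weights among these. The gradient $\nabla L_0(\bar\theta_A)$ vanishes on the restricted coordinates, so strong convexity gives
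$$c\|\theta-\bar\theta_A\|^2\le\Gamma(\theta)\|\theta-\bar\theta_A\|+K\epsilon.$$
If $Q(\theta)\in[q,q']$, then $L_0(\theta)\in[q_1,q_2]$, and $\|\theta-\bar\theta_A\|$ is bounded below independently of $\epsilon$. For small $\epsilon$, the drift is thus at most a negative constant. Lemma 2 and (6) finish the proof. ∎

**Lemma 7.** *In the setting of Lemma 5, outside an event of probability $o(1)$, the event $\tau\le UT$ implies both of the following.*

*(i) $\limsup_kL_0(\theta_k)<L_0(\bar\theta_A)$.*

*(ii) Within $nN^{4\delta}=o(T)$ further steps, the algorithm rests at some $A'$ with $L_0(\bar\theta_{A'})<L_0(\bar\theta_A)$.*

*Proof.* We discard events of probability $o(1)$ throughout. By the coupling in Step 5, the captured input $j$ has the sign of $m_{A,j}$, and its walk $R$ is at least $|m_{A,j}|n_2/2$. No other relevant input outside $A$ is active.

Apply Lemma 4(i) with $\gamma^2=K\log N/n$. The next $nN^{4\delta}$ steps contain an expected $O(N^{4\delta}\sqrt{n\log N})$ entries, which is $o(l)$ by (9). By (5), none of them is relevant.

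Run the algorithm from $\tau$ until the steps add up to a small constant $t_0$. This takes $O(n)$ steps, during which $\|\theta_k-\bar\theta_A\|\le Kt_0$. For small $t_0$, the increments of $R$ have conditional mean at least $|m_{A,j}|/2$. By gambler's ruin and (10), input $j$ survives. The martingale part of its weight has variance $O(1/n)$, so at the end $|w_j|\ge|m_{A,j}|t_0/4$. Taylor's formula gives
$$L_0(\theta_k)\le L_0(\bar\theta_A)-m_{A,j}^2t_0/4+Kt_0^2\le L_0(\bar\theta_A)-c.$$
Choose an interval $[q_1,q_2]$ as in Lemma 6 strictly between this level and $L_0(\bar\theta_A)$. Then $L_0(\theta_k)\le q_2$ from now on, which proves (i).

Split the rest of the $nN^{4\delta}$ steps into $r+1$ equal blocks. No relevant input enters, so $S_k\cap[r]$ changes at most $r$ times. It is therefore equal to some $A'$ throughout one block. The steps in this block add up to more than $N^{3\delta}$. By Lemma 3(i), the algorithm rests at $A'$ at its end. Finally, $L_0(\bar\theta_{A'})\le q_2+o(1)$. ∎

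**Theorem 3.** *Let Assumption 1 hold, let $\alpha_k=\alpha_1k^{-a}$ with $0<a<1$, and define $\Lambda_N$ by (2). With $\mathrm B$ the Beta function,*
$$\Lambda_N\sim\sqrt{\frac2\pi}\,\frac{s\,m}{a}\Big(\frac{\kappa\alpha_1}2\Big)^{1/a}\,\mathrm B\Big(\frac1a-\frac12,\frac32\Big)\,\frac{N^{1/a-1/2}}l,\tag{18}$$
*and the following statements hold.*

1. *$\mathbf P(\mathcal E_\emptyset)-e^{-\Lambda_N}\to0$.*
2. *If $r=1$, then $\mathbf P(\mathcal E_{[r]})-(1-e^{-\Lambda_N})\to0$.*
3. *For every $r\le s$, we have $\mathbf P(\mathcal E_{[r]})\to1$ if and only if $l=o(N^{1/a-1/2})$.*

*Moreover, with probability tending to one, all cluster points of $(\beta_k)$ are within $K\eta$ of $\bar\beta$ on $\mathcal E_\emptyset$, and within $K\eta^{3/2}=o(N^{-1/2})$ of $\hat\beta_N$ on $\mathcal E_{[r]}$.*

*Proof.* The last sentence is Lemma 3(iii). Formula (18) follows by comparing the sum with an integral, since
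$$\int_0^1\sqrt{t^{-a}-1}\,dt=a^{-1}\mathrm B(1/a-1/2,\,3/2).$$
It suffices to prove the rest along subsequences on which $\varsigma$ and $\lambda$ exist. On such a subsequence,
$$\Lambda_N\to\Lambda:=\lambda sm\int_0^\infty\rho_\emptyset(t)\,dt.$$
This limit is infinite exactly when $\varsigma=0$.

Consider first the times up to $uT$, with $u\le\min\{1,u_0\}$. Define $k_0$, $k_1$ and the stopping rule as in the proof of Theorem 2, using the present $\delta$. Then $k_1=O(N^{1/4})$, so the first $k_1$ steps contain $o(l)$ entries. By Lemma 4(i) on dyadic groups, the expected number of further entries before $uT$ is at most
$$K\sqrt n+K\sum_{k\le uT}\sqrt{\alpha_k}\le\big(Ku^{1-a/2}+o(1)\big)l,$$
with $K$ independent of $u$. By (5) and Lemma 3(i), the algorithm rests at $\emptyset$ at time $\lceil uT\rceil$ with probability at least $1-Ku^{1-a/2}-o(1)$.

Lemma 5 allows any sequence of starting states, so it applies uniformly to this random state. It gives the probability of a capture by time $UT$. Outside an event of probability $o(1)$, a capture excludes $\mathcal E_\emptyset$ by Lemma 7(i), because $L_0\ge L_0(\bar\theta_\emptyset)$ whenever no relevant input is active. If $\varsigma=0$, letting $U\to\infty$ and $u\to0$ proves statement 1.

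If $\varsigma>0$, choose $U$ so large that $\rho_\emptyset(U)=0$ and $\alpha_k\le c_0/N$ for $k\ge UT$. Suppose that $\tau>UT$. Any relevant input active at time $UT$ entered during the last $n_2$ steps, which has probability $O(n_2/l)$. By Lemmas 3(ii) and 4(ii) and by (5), a later relevant entry has probability at most $KN^{1/2+\delta}/l+o(1)$. This tends to zero by (9), since $n\asymp N$. Thus $\mathcal E_\emptyset$ occurs, up to probability $o(1)$. Letting $u\to0$ proves statement 1.

By Lemma 3(ii), resting at $[r]$ at a time of order $T$ implies $\mathcal E_{[r]}$ with probability $1-o(1)$. If $r=1$, the set $A'$ in Lemma 7(ii) must be $[r]$. This proves statement 2.

For statement 3, let $\varsigma=0$. Then $\lambda=1$ and $\int_u^\infty\rho_A=\infty$ for all $u$ and $A$. Suppose that the algorithm rests at $A\ne[r]$ at a time of order $T$. By Lemmas 5 and 7, with probability arbitrarily close to one it rests, at a later time of order $T$, at a set with a smaller value of $L_0$. There are finitely many sets, so the strong Markov property and induction give $\mathbf P(\mathcal E_{[r]})\to1$.

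Conversely, if $l\ne o(N^{1/a-1/2})$, then $\Lambda_N$ is bounded along a subsequence. By statement 1, $\mathbf P(\mathcal E_\emptyset)$ stays away from zero along it. ∎

**Remark 2.** The probabilities in Theorem 3 are conditional on the sample, yet asymptotically deterministic. Suppose that $r=1$ and $\bar\beta\ne\beta_0$. Take the nominal 95% confidence ellipsoid from Theorem 1 and center it at a cluster point of the algorithm. Its coverage is then $0.95(1-e^{-\Lambda_N})+o(1)$.

**Remark 3.** Theorems 2 and 3 describe a trade-off governed by the step sizes. For $l=N^\varrho$, the schedule $k^{-a}$ with $0<a<1$ succeeds with probability tending to one exactly when $a<1/(\varrho+1/2)$. Such an $a$ can be taken above $1/2$ exactly when $\varrho<3/2$, so the exponent in Theorem 2 is sharp. From that dimension on, square-summable steps end the search too early, whereas slower decay reaches any polynomial dimension. The proofs cover one trainable layer, binary inputs, a fixed budget and single-sample subgradients. They do not cover jointly trained hidden layers or an additional penalty.
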